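# EXACT COMPARISON OF SPARSENESS MEASURES FOR SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many separable penalties are used for sparse recovery, and the null space constant governs whether their global optimum recovers every $K$-sparse signal from noiseless data. The known rules for deciding that one penalty is at least as good as another on every sensing matrix are sufficient conditions. In this work we give a necessary and sufficient condition, valid when the reference penalty is a sparseness measure. It is a pointwise inequality against mixtures of dilations of the reference, and it also determines the sharp bound between the two null space constants at any fixed ratio of sparsity levels. As a consequence we find all separable penalties that are never worse than $\ell_p$, some of which are not monotone. We also determine exactly which $\ell_p$ penalties are never worse than a given sparseness measure. Finally, we show that a sparseness measure has the null space constant of $\ell_1$ on all matrices if and only if its upper Matuszewska index is one. Every other sparseness measure beats $\ell_1$ on large Gaussian matrices whose aspect ratio is close enough to one.

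***Index Terms*—** Sparse recovery, sparseness measure, null space constant, $\ell_p$ minimization, global optimality.

## 1. INTRODUCTION

Sparse recovery asks for a signal $\mathbf x^*\in\mathbb R^N$ with at most $K$ nonzero entries, given $\mathbf y=\mathbf A\mathbf x^*$ with $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. A standard approach is to choose a function $F$ and solve

$$\operatorname*{argmin}_{\mathbf x}\ J_F(\mathbf x):=\sum_{i=1}^N F(|x_i|)\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf y. \tag{1}$$

The choice $F(t)=t^p$ gives $\ell_p$ minimization.

Chen and Gu [1] studied both the local and the global optimality of $\mathbf x^*$ in (1). For any sparseness measure with infinite slope at the origin, they showed that all $K$-sparse signals are strict local optima exactly when any $K$ columns of $\mathbf A$ are independent. Local optimality therefore cannot tell these penalties apart. Global optimality is more delicate. The smoothed penalty $t/(t+\sigma)^{1-p}$ of [1] tends to $t^p$ as $\sigma\to0$, yet it has the null space constant of $\ell_1$ for every $\sigma>0$ [2]. Chen and Gu also point out that the general penalties of [3] are not compared there with $\ell_p$. This suggests the question answered here: *for which pairs $F,G$ does every uniform recovery guarantee for $G$, on every matrix, carry over to $F$?*

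Several sufficient conditions are known. Gribonval and Nielsen [3] proved that a sparseness measure $F$ is at least as good as another one, $G$, when $F/G$ is non-increasing. Liu, Jin and Gu [4] showed that $F$ cannot outperform $\ell_p$, outside a null set of matrices, if $F(t)/t^p$ has a finite positive limit at zero or at infinity. The dependence of the $\ell_p$ null space constant on $p$ is studied in [5], and upper bounds for penalties with monotone elasticity are given in [6]. Tran and Webster [7] extended the comparison with $\ell_1$ to a class of concave non-separable penalties. To our knowledge, no necessary and sufficient condition has been given.

The contribution of this paper has three parts. First, for a sparseness measure $G$ and an arbitrary separable penalty $F$, we characterize when a bound on the null space constant of $G$ implies a given bound on that of $F$, at a fixed ratio of sparsity levels. Second, we solve the comparison between a sparseness measure and $\ell_p$ explicitly in both directions, and thereby identify all sparseness measures that share the collapse to $\ell_1$ found in [2]. Third, we show that sparseness measures cannot be ranked by one number, nor compared by tests of bounded dimension.

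## 2. PRELIMINARY

Let $\mathcal N(\mathbf A)$ be the null space of $\mathbf A$, and let $\mathbf z_S$ agree with $\mathbf z$ on $S$ and vanish elsewhere. Sparsity levels are positive integers, and $u_+=\max\{u,0\}$.

**Definition 1.** A *penalty* is any function $F:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is a *sparseness measure* [3] if $F(t)$ is non-decreasing and $F(t)/t$ is non-increasing on $(0,\infty)$. For $p\in[0,1]$, $\ell_p$ denotes the penalty equal to $t^p$ for $t>0$.

Equivalently, $F$ is a sparseness measure when $u\mapsto\ln F(e^u)$ is non-decreasing and 1-Lipschitz. The derivative of this function, $tF'(t)/F(t)$, is called the *elasticity*.

**Definition 2.** (See [1, 3].) The null space constant $\gamma(F,\mathbf A,K)$ is the least $\gamma\ge0$ such that

$$J_F(\mathbf z_S)\le\gamma J_F(\mathbf z_{S^c}) \tag{2}$$

for all $\mathbf z\in\mathcal N(\mathbf A)$ and $\#S\le K$. It is $+\infty$ if there is no such $\gamma$. We say that $F$ *succeeds* for $(\mathbf A,K)$ if every $K$-sparse $\mathbf x^*$ is the unique global optimum of (1) with $\mathbf y=\mathbf A\mathbf x^*$.

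**Proposition 1.** (From [3].)

1) Suppose that the penalty $F$ satisfies $F(|x+y|)\le F(|x|)+F(|y|)$ for all real $x,y$, as every sparseness measure does. If $J_F(\mathbf z_S)<J_F(\mathbf z_{S^c})$ for all nonzero $\mathbf z\in\mathcal N(\mathbf A)$ and $\#S\le K$, then $F$ succeeds for $(\mathbf A,K)$.
2) For any penalty with $\gamma(F,\mathbf A,K)>1$, some $K$-sparse signal is not a global optimum of (1).
3) If $F,G$ are sparseness measures and $F/G$ is non-increasing, then $\gamma(F,\mathbf A,K)\le\gamma(G,\mathbf A,K)$.

**Remark 1.** Parts 1) and 2) need no monotonicity. Part 1) follows from $J_F(\mathbf x^*+\mathbf z)-J_F(\mathbf x^*)\ge J_F(\mathbf z_{S^c})-J_F(\mathbf z_S)$, where $S$ is the support of $\mathbf x^*$. For part 2), compare $\mathbf z_S$ with $-\mathbf z_{S^c}$.

**Definition 3.** The normalized dilations of a penalty $F$ are $F_s(t)=F(st)/F(s)$, $s>0$. For a sparseness measure $F$, let $\mathcal C(F)$ be the closed convex hull of $\{F_s:s>0\}$ in the topology of pointwise convergence, and put

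$$\Lambda_F(\lambda)=\sup_{s>0}F_s(\lambda),\qquad p^-(F)=\inf_{\lambda>1}\frac{\ln\Lambda_F(\lambda)}{\ln\lambda},\qquad p^+(F)=\sup_{\lambda>1}\frac{\ln\Lambda_F(\lambda)}{\ln\lambda}.$$

Every $H\in\mathcal C(F)$ satisfies $H(0)=0$ and

$$\min\{1,t\}\le H(t)\le\max\{1,t\}\qquad(t>0), \tag{3}$$

so $\mathcal C(F)$ is compact by Tychonoff's theorem. Also $0\le p^-\le p^+\le1$. Since $\Lambda_F$ is submultiplicative and $\Lambda_F(\lambda)\le\lambda$ for $\lambda\ge1$, for each $\varepsilon>0$ there is $C\ge0$ with

$$\Lambda_F(\lambda)\le e^C\lambda^{p^-(F)+\varepsilon}\qquad(\lambda\ge1). \tag{4}$$

**Remark 2.** The number $p^+$ is the essential supremum of the elasticity. The number $p^-$ is the *upper* Matuszewska index, taken over all scales [8]. Convex hulls of dilations, and the fact that such indices determine which powers they contain, come from the work of Lindenstrauss and Tzafriri on Orlicz sequence spaces [9]. We borrow this idea and prove directly what we need.

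## 3. MAIN CONTRIBUTION

This section states the general criterion and then its consequences. Throughout, "every $\mathbf A$" ranges over all sizes $M<N$.

**Definition 4.** Let $F$ be a penalty and $G$ a sparseness measure. We call $F$ *never worse* than $G$, written $F\preceq G$, if $F$ succeeds for every $(\mathbf A,K)$ with $\gamma(G,\mathbf A,K)<1$. For $\kappa,\kappa',\rho\in(0,\infty)$, the *$(\kappa,\kappa',\rho)$-transfer from $G$ to $F$* holds if

$$\gamma(G,\mathbf A,K)\le\kappa\ \Longrightarrow\ \gamma(F,\mathbf A,K')\le\kappa'$$

for every $\mathbf A$ and all $K,K'$ with $K'\le\rho K$.

The criterion uses the following tent function, whose peak is at $u=1$:

$$\psi_\kappa(u)=\min\Big\{\frac{\kappa u}{1+\kappa},\ 1-\frac{u}{1+\kappa}\Big\}. \tag{5}$$

**Theorem 1.** Let $F$ be a penalty and $G$ a sparseness measure. The $(\kappa,\kappa',\rho)$-transfer from $G$ to $F$ holds if and only if, for every $c>0$, there exist $a>0$ and $H\in\mathcal C(G)$ such that

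$$\psi_{\kappa'}\big(aF(ct)\big)\ge\rho\,\psi_\kappa\big(H(t)\big)\qquad\text{for all }t>0. \tag{6}$$

If this condition fails, there are $K'\le\rho K$ and a matrix with one-dimensional null space for which $\gamma(G,\mathbf A,K)<\kappa$ and $\gamma(F,\mathbf A,K')>\kappa'$.

*Proof.* See Section 4.1. □

**Remark 3.** Restricting attention to matrices with $M\ll N$ changes nothing. The null space constant of $\operatorname{diag}(\mathbf A,\mathbf B)$ is the larger of those of its blocks. For fixed $K$ and $\kappa$, there are matrices $\mathbf B$ with $n$ columns, $O(\log n)$ rows and $\gamma(\ell_1,\mathbf B,K)<\kappa$ [10, Chapters 6 and 9]. By Proposition 1.3), padding a counterexample with such a block gives one with $M=O(\log N)$.

**Theorem 2.** Let $F$ be a penalty and $G$ a sparseness measure. Then $F\preceq G$ if and only if, for every $c>0$, some $H\in\mathcal C(G)$ satisfies

$$|F_c(t)-1|\le|H(t)-1|\qquad\text{for all }t>0. \tag{7}$$

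If $F$ is non-decreasing, this is also equivalent to $\gamma(F,\mathbf A,K)\le\gamma(G,\mathbf A,K)$ for every $\mathbf A$ and $K$.

*Proof.* See Section 4.2. □

**Remark 4.** In words, $F$ must be flatter around each point than some mixture of dilations of $G$. The ratio rule of [3] is the special choice $H=G_c$.

When the reference is $\ell_p$, both criteria have closed forms.

**Theorem 3.** Let $p\in[0,1]$.

1) A penalty $F$ satisfies $F\preceq\ell_p$ if and only if
$$\Big(\frac st\Big)^p\le\frac{F(s)}{F(t)}\le2-\Big(\frac st\Big)^p\qquad\text{for all }0<s\le t. \tag{8}$$
2) If $F$ is a sparseness measure and $0<\rho\le1$, the $(\kappa,\kappa',\rho)$-transfer from $\ell_p$ to $F$ holds if and only if
$$\kappa'\ge\sup_{\lambda\ge1}\frac{\rho\kappa\,\Lambda_F(\lambda)}{(1-\rho)(1+\kappa)+\rho\lambda^p}. \tag{9}$$

*Proof.* See Section 4.3. □

**Remark 5.** For $p=1$, the left inequality in (8) says that $F(t)/t$ is non-increasing. This axiom is therefore necessary for being never worse than $\ell_1$. The monotonicity axiom is not: $F$ may fall towards half of an earlier value. Section 5 gives an example that is strictly decreasing on $(0,\infty)$.

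Next we reverse the comparison.

**Theorem 4.** Let $F$ be a sparseness measure and $p\in[0,1]$. Then $\ell_p\preceq F$ if and only if $p\le p^-(F)$, and $F\preceq\ell_p$ if and only if $p\ge p^+(F)$. Thus

$$\gamma(\ell_{p^-(F)},\mathbf A,K)\le\gamma(F,\mathbf A,K)\le\gamma(\ell_{p^+(F)},\mathbf A,K) \tag{10}$$

for every $\mathbf A$ and $K$, and neither exponent can be improved. Moreover, if $p>p^-(F)$, then for every $K$ and $\varepsilon>0$ some matrix has $\gamma(F,\mathbf A,K)<\varepsilon$ and $\gamma(\ell_p,\mathbf A,1)>1/\varepsilon$.

*Proof.* See Section 4.4. □

**Remark 6.** The upper bound in (10) is the ratio rule. The new statements are the lower bound and the optimality of both exponents. They show that $F$ and $\ell_p$ always have the same null space constant if and only if $p^-(F)=p^+(F)=p$. If the elasticity is monotone, its supremum $p$ is approached at zero or at infinity, so $\Lambda_F(\lambda)=\lambda^p$. Hence every sparseness measure with monotone elasticity (cf. [6]) has exactly the null space constant of some $\ell_p$.

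**Remark 7.** Suppose that $F(t)=O(t^p)$ along some sequence $t\to0$. Since $F(1)/F(t)\le\Lambda_F(1/t)$, (4) gives $p\le p^-(F)$. So $\ell_p$ has the smallest null space constant among all such sparseness measures, on all matrices at once. In contrast with [4], no limit of $F(t)/t^p$ is needed.

**Theorem 5.** Let $F$ be a sparseness measure.

1) If $p^-(F)=1$, then $\gamma(F,\mathbf A,K)=\gamma(\ell_1,\mathbf A,K)$ for every $\mathbf A$ and $K$.
2) If $p^-(F)<1$, there are $\delta,\tau\in(0,1)$, depending on $F$, with the following property. Let $\mathbf A$ have i.i.d. standard Gaussian entries, with $\delta N\le M<N$, and let $K=\lfloor\tau N\rfloor$. With probability tending to one as $N\to\infty$, $F$ succeeds for $(\mathbf A,K)$ and $\ell_1$ does not.

*Proof.* See Section 4.5. □

**Remark 8.** By Remark 7, a finite slope at the origin forces $p^-=1$, which recovers the collapse in [2]. An infinite slope, which gives the local optimality in [1], does not prevent the collapse. For instance, $t\ln(1+1/t)$ has the local optimality condition of $\ell_0$ and the null space constant of $\ell_1$.

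The last theorem shows why the general criterion has to be more involved than (8).

**Theorem 6.**

1) For $0<p<q<1$ there are sparseness measures $P_I$, indexed by the sets $I\subseteq\{1,2,\dots\}$, which are smooth and strictly concave on $(0,\infty)$ and satisfy $\ell_p\preceq P_I\preceq\ell_q$, such that $P_I\preceq P_{I'}$ if and only if $I\subseteq I'$.
2) For every $m\ge1$ there are sparseness measures $F\not\preceq G$ such that $\gamma(F,\mathbf A,K)\le\gamma(G,\mathbf A,K)$ whenever each vector in $\mathcal N(\mathbf A)$ has at most $m$ distinct nonzero magnitudes. This includes all matrices with $N\le m$.

*Proof.* See Section 4.6. □

**Remark 9.** By part 1), every countable partial order occurs among the concave penalties between $\ell_p$ and $\ell_q$, however close $p$ and $q$ are.

## 4. PROOF

For $\mathbf w\in[0,\infty)^N$ write $w(S)=\sum_{i\in S}w_i$. The following lemma is a form of the standard variational formula for the sum of the $K$ largest entries of a vector (see, e.g., [11]).

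**Lemma 1.** If $\#S\le K$, then

$$\sum_{i=1}^N\psi_\kappa(w_i)-K\le\frac{\kappa\,w(S^c)-w(S)}{1+\kappa}. \tag{11}$$

Equality holds if $\#S=K$, $w_i\ge1$ on $S$, and $w_i\le1$ on $S^c$.

*Proof.* Bound $\psi_\kappa$ by the second expression in (5) on $S$, and by the first on $S^c$. Under the stated conditions these bounds are equalities. □

### 4.1. Proof of Theorem 1

*Proof.* First, assume the condition. Let $\gamma=\gamma(G,\mathbf A,K)\le\kappa$ and $\mathbf z\in\mathcal N(\mathbf A)\setminus\{\mathbf 0\}$. Since $\gamma$ is finite, $\mathbf z$ has more than $K$ nonzero entries. Let $S$ index $K$ largest magnitudes, and let $c>0$ be the smallest of these.

Applying (2) to $(s/c)\mathbf z$ and dividing by $G(s)$ shows that

$$\sum_{i\in S}H(|z_i|/c)\le\gamma\sum_{i\notin S}H(|z_i|/c) \tag{12}$$

for $H=G_s$. This inequality survives convex combinations and pointwise limits, so it holds for all $H\in\mathcal C(G)$. By (3), the equality case of Lemma 1 applies to $w_i=H(|z_i|/c)$, and therefore

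$$\sum_i\psi_\kappa\big(H(|z_i|/c)\big)\ge K. \tag{13}$$

The inequality (13) is strict if $\gamma<\kappa$, because $w(S^c)>0$.

Take $a$ and $H$ from (6), and note that both sides of (6) vanish at $t=0$. Summing (6) over $t=|z_i|/c$ gives

$$\sum_i\psi_{\kappa'}\big(aF(|z_i|)\big)\ge\rho K\ge K'.$$

By (11), $J_F(\mathbf z_T)\le\kappa'J_F(\mathbf z_{T^c})$ whenever $\#T\le K'$. Thus the transfer holds.

Second, suppose that the condition fails at some $c$. On $[0,\infty)\times\mathcal C(G)$ define

$$\Phi_t(a,H)=\psi_{\kappa'}(aF(ct))-\rho\,\psi_\kappa(H(t)).$$

For fixed $t$, (3) keeps all the values $H(t)$ on one linear piece of $\psi_\kappa$. Hence $\Phi_t$ is continuous and jointly concave.

The set $\{\Phi_1\ge0\}$ is compact and contains no point with $a=0$, because $\psi_\kappa(1)>0$. So the closed sets $\{\Phi_t\ge0\}$ have empty intersection, and this is already true for finitely many values $t_1=1,t_2,\dots,t_m$.

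Put $\bar a=(1+\kappa')/\min_jF(ct_j)$. On the compact convex set $[0,\bar a]\times\mathcal C(G)$, the maximum of $\min_j\Phi_{t_j}$ is negative. The minimax theorem for continuous concave–convex functions on compact convex sets [12] gives a probability vector $\boldsymbol\mu$ such that $\sum_j\mu_j\Phi_{t_j}$ is negative on this set. That is, $U<\rho V$, where

$$U=\max_{0\le a\le\bar a}\sum_j\mu_j\psi_{\kappa'}(aF(ct_j)),\qquad V=\min_{H\in\mathcal C(G)}\sum_j\mu_j\psi_\kappa(H(t_j)).$$

Taking $a=0$ shows that $U\ge0$. For $a>\bar a$ no term of the first sum is positive, so $U$ bounds that sum for all $a\ge0$.

Both $U$ and $V$ are continuous and positively homogeneous in $\boldsymbol\mu$. After perturbing and scaling, we may assume that the $\mu_j$ are positive integers and that $\rho V-U>1+\rho$. Then $K=\lceil V\rceil-1$ and $K'=\lfloor\rho K\rfloor$ are positive integers with

$$U<K'\le\rho K,\qquad K<V.$$

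Let $\mathbf z$ have $\mu_j$ entries equal to $ct_j$, for each $j$. Its length $N$ exceeds $K$, since $\psi_\kappa<1$. Choose $\mathbf A\in\mathbb R^{(N-1)\times N}$ with null space spanned by $\mathbf z$.

For $s>0$ put $w_i=G_s(z_i/c)$. Then $\sum_i\psi_\kappa(w_i)\ge V$, and $\sum_iw_i\le W:=\sum_i\max\{1,z_i/c\}$. For $\#S\le K$, (11) yields

$$w(S)\le\kappa\,w(S^c)-(V-K)\le\Big(\kappa-\frac{V-K}{W}\Big)w(S^c).$$

The constant does not depend on $s$, so $\gamma(G,\mathbf A,K)<\kappa$.

If $K'\ge N$, then $\gamma(F,\mathbf A,K')=\infty$. Otherwise let $T$ index $K'$ largest values of $F(z_i)$, and let $1/a$ be the smallest of these. Since $\sum_i\psi_{\kappa'}(aF(z_i))\le U<K'$, the equality case of Lemma 1 gives $J_F(\mathbf z_T)>\kappa'J_F(\mathbf z_{T^c})$. In both cases $\gamma(F,\mathbf A,K')>\kappa'$. □

### 4.2. Proof of Theorem 2

*Proof.* We have $\psi_1(u)=(1-|u-1|)/2$. For $\kappa=\kappa'=\rho=1$, (6) therefore reads $|aF(ct)-1|\le|H(t)-1|$. Setting $t=1$ forces $a=1/F(c)$, so (6) is the same as (7).

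If the condition fails, Theorem 1 gives a matrix with

$$\gamma(G,\mathbf A,K)<1<\gamma(F,\mathbf A,K')\le\gamma(F,\mathbf A,K).$$

The inequality between null space constants then fails, and $F\not\preceq G$ by Proposition 1.2).

Now assume the condition. By (3), $|H(t)-1|\le|t-1|$, and so

$$|F(s)-F(t)|\le F(t)\,|s-t|/t\qquad(s\ge0,\ t>0).$$

In particular $F(s)\ge(s/t)F(t)$ for $s\le t$. For real $x\ne0$ and $|y|\le|x|$, these two facts give

$$F(|x+y|)\le F(|x|)\big(1+|y|/|x|\big)\le F(|x|)+F(|y|).$$

Thus $F$ has the subadditivity required in Proposition 1.1).

Let $\gamma(G,\mathbf A,K)<1$, and take $\mathbf z$ and $c$ as in the first part of Section 4.1. Then (13) is strict for $\kappa=1$, and (7) gives $\sum_i\psi_1(F(|z_i|)/F(c))>K$. By (11), $J_F(\mathbf z_T)<J_F(\mathbf z_{T^c})$ for all $\#T\le K$. Hence $F\preceq G$.

If $F$ is also non-decreasing, (7) places $F_c(t)$ between $1$ and $H(t)$. Then $\psi_\kappa(F_c(t))\ge\psi_\kappa(H(t))$ for every $\kappa>0$. By Theorem 1 all $(\kappa,\kappa,1)$-transfers hold, which means that $\gamma(F,\mathbf A,K)\le\gamma(G,\mathbf A,K)$. □

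### 4.3. Proof of Theorem 3

*Proof.* The set $\mathcal C(\ell_p)$ consists of $\ell_p$ alone.

1) Condition (7) becomes $|F(s)/F(t)-1|\le|(s/t)^p-1|$ for all $s,t>0$. For $s\le t$ this is (8). The remaining case follows by taking reciprocals. Indeed, if $0<r\le1$ and $r\le R\le2-r$, then $2-1/r\le1/R\le1/r$, because $(2-r)(2-1/r)\le1$.

2) Put $\theta=\kappa/(1+\kappa)$ and $b=aF(c)/(1+\kappa')$. Condition (6) splits into

$$\kappa'bF_c(t)\ge\rho\,\psi_\kappa(t^p), \tag{14}$$

$$bF_c(t)\le1-\rho\,\psi_\kappa(t^p). \tag{15}$$

For $t\ge1$ the right side of (15) equals $Q(t):=1-\rho+\rho t^p/(1+\kappa)$. In this notation, (9) says that

$$(\rho\theta/\kappa')\Lambda_F(\lambda)\le Q(\lambda)\qquad(\lambda\ge1). \tag{16}$$

If the transfer holds, (14) at $t=1$ gives $b\ge\rho\theta/\kappa'$. Substituting this in (15) and taking the supremum over $c$ gives (16).

Conversely, assume (16), fix $c$, and set

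$$b=\frac{\rho\theta}{\kappa'}\sup_{0<s\le1}\frac{s^p}{F_c(s)}.$$

For $s\le1\le t$, (16) and $\rho\le1$ give

$$\frac{\rho\theta}{\kappa'}\,\frac{s^pF_c(t)}{F_c(s)}\le s^pQ(t/s)\le Q(t).$$

So $b$ is finite and (15) holds for $t\ge1$. By the choice of $b$, (14) holds for $t\le1$. The remaining ranges follow from the case $t=1$, since $F_c$ is non-decreasing and $\psi_\kappa$ is largest at $1$. □

### 4.4. Proof of Theorem 4

*Proof.* For a sparseness measure, (8) says that $\Lambda_F(\lambda)\le\lambda^p$ for all $\lambda\ge1$. Together with Theorem 2, this proves the statements about $p^+$.

Write $\beta=p^-(F)$. To prove the lower bound in (10), assume that $\gamma=\gamma(F,\mathbf A,K)$ is finite. Fix a nonzero $\mathbf z\in\mathcal N(\mathbf A)$ and a set $S$ with $\#S\le K$. Choose $D>0$ with $\big|\ln|z_i|\big|\le D$ for all nonzero entries. We will average (2) over a suitable range of multiples of $\mathbf z$.

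Let $f(u)=\ln F(e^u)-\beta u$ and $\varepsilon>0$. By (4),

$$f(u+v)-f(u)\le\varepsilon v+C\qquad(u\in\mathbb R,\ v\ge0). \tag{17}$$

Take an integer $n\ge1$ and put $L=(2n+1)D$. Since $\Lambda_F(e^{2L})\ge e^{2\beta L}$, there is $u_0$ with $f(u_0+L)\ge f(u_0-L)-1$. For $|u-u_0|\le L$, applying (17) on both sides of $u$ gives

$$-1-2\varepsilon L-C\le f(u)-f(u_0-L)\le2\varepsilon L+C.$$

Hence $Z(r)=\int_{u_0-r}^{u_0+r}e^{f(u)}du$ satisfies $Z(L)/Z(D)\le(2n+1)e^{4\varepsilon L+2C+1}$. This quotient is the product of the $n$ ratios $Z(r+D)/Z(r-D)$ with $r=2D,4D,\dots,2nD$. So for one such $r$,

$$\frac{Z(r+D)}{Z(r-D)}\le R_n:=\big[(2n+1)e^{4\varepsilon L+2C+1}\big]^{1/n}.$$

Apply (2) to $e^u\mathbf z$, multiply by $e^{-\beta u}$, and integrate over $|u-u_0|\le r$. For $z_i\ne0$ we have

$$e^{-\beta u}F(e^u|z_i|)=|z_i|^\beta e^{f(u+\ln|z_i|)},$$

whose integral lies between $|z_i|^\beta Z(r-D)$ and $|z_i|^\beta Z(r+D)$. Therefore

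$$J_{\ell_\beta}(\mathbf z_S)\le\gamma R_nJ_{\ell_\beta}(\mathbf z_{S^c}).$$

As $n\to\infty$, $R_n\to e^{8\varepsilon D}$. Letting $\varepsilon\to0$ proves the lower bound. Proposition 1.3) and Theorem 2 now give $\ell_p\preceq F$ for every $p\le\beta$.

Finally, let $\beta<q<p$. Let the null space be spanned by $(\lambda,1,\dots,1)$, with $n=\lceil\lambda^q\rceil$ ones. As $\lambda\to\infty$, (4) gives

$$\gamma(F,\mathbf A,K)=\frac{\Lambda_F(\lambda)+K-1}{n-K+1}\to0,\qquad\gamma(\ell_p,\mathbf A,1)=\frac{\lambda^p}{n}\to\infty.$$

This proves the last assertion, and shows that $\ell_p\not\preceq F$. □

### 4.5. Proof of Theorem 5

*Proof.* Part 1) follows from (10), since $p^-\le p^+\le1$.

For part 2), choose $\lambda>1$ and $\eta\in(0,1)$ with $\Lambda_F(\lambda)\le(1-\eta)\lambda$. Then $1\le F_s(t)\le(1-\eta)t$ for all $t\ge\lambda$. Together with (3), this gives

$$\psi_1(F_s(t))\ge\varphi(t):=\psi_1(t)+\tfrac\eta2(t-\lambda)_+\qquad(s>0,\ t\ge0). \tag{18}$$

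Let $g$ be standard Gaussian and $c=\sqrt{2\ln2}$, so that the event $\{|g|>c\}$ carries half of $\mathbb E|g|$. Then

$$\tau_1:=\mathbb P(|g|>c)=\mathbb E\,\psi_1(|g|/c)<\mathbb E\,\varphi(|g|/c)=:\tau_2\le\tfrac12.$$

(The number $\tau_1\approx0.239$ is the $\ell_1$ threshold of [13]; its $\ell_p$ analogue is found in [14].) Put $\tau=(\tau_1+\tau_2)/2$, and choose $\delta<1$ with $2\sqrt{1-\delta}<\tau_2-\tau$.

The null space of $\mathbf A$ is distributed as the range of an $N\times(N-M)$ standard Gaussian matrix $\mathbf B$, with rows $\mathbf b_i$. Define

$$X=\sup_{\|\mathbf v\|_2=1}\Big(\tau_2-\frac1N\sum_i\varphi\big(|\langle\mathbf b_i,\mathbf v\rangle|/c\big)\Big).$$

The map $x\mapsto\varphi(|x|/c)$ is 1-Lipschitz and vanishes at $0$. With independent random signs $\epsilon_i$, the symmetrization and contraction inequalities [15, Chapter 11] give

$$\mathbb EX\le\frac2N\,\mathbb E\Big\|\sum_i\epsilon_i\mathbf b_i\Big\|_2\le2\sqrt{1-\delta}.$$

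Moreover, $X$ is an $N^{-1/2}$-Lipschitz function of $\mathbf B$ in the Frobenius norm. Its variance is thus at most $1/N$ by the Gaussian Poincaré inequality [15, Chapter 3]. So $X<\tau_2-\tau$ with probability tending to one.

On this event, write any nonzero null vector as $\mathbf z=s\mathbf B\mathbf v$, with $s>0$ and $\|\mathbf v\|_2=1$. By (18),

$$\sum_i\psi_1\Big(\frac{F(|z_i|)}{F(cs)}\Big)\ge\sum_i\varphi\big(|\langle\mathbf b_i,\mathbf v\rangle|/c\big)>\tau N\ge K.$$

Lemma 1 and Proposition 1.1) show that $F$ succeeds.

For $\ell_1$, choose $c'\in(0,c)$ with $\mathbb P(|g|>c')<\tau$. Let $\mathbf z$ be the first column of $\mathbf B$, and let $S=\{i:|z_i|>c'\}$. By the law of large numbers, $\#S\le K$ and $\|\mathbf z_S\|_1>\|\mathbf z_{S^c}\|_1$ with probability tending to one. Proposition 1.2) completes the proof. □

### 4.6. Proof of Theorem 6

*Proof.* 1) Let $\varepsilon=\min\{q-p,\ p(1-q)\}$, and define $P_I(0)=0$ and

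$$P_I(t)=t^p\exp\Big(\varepsilon\sum_{n\in I}4^n\tanh(16^{-n}\ln t)\Big)\qquad(t>0).$$

The series and its derivatives converge locally uniformly. At $t=e^u$ the elasticity is

$$E(u)=p+\varepsilon\sum_{n\in I}4^{-n}\operatorname{sech}^2(16^{-n}u)\in[p,q].$$

So $P_I$ is a sparseness measure, and $\ell_p\preceq P_I\preceq\ell_q$ by Proposition 1.3) and Theorem 2. It is strictly concave because

$$t^2P_I''/P_I=E'-E(1-E)\le2\varepsilon/63-p(1-q)<0.$$

If $I\subseteq I'$, then $P_I/P_{I'}$ is non-increasing, and so $P_I\preceq P_{I'}$.

Conversely, by (7), $P_I\preceq P_{I'}$ implies $\Lambda_{P_I}(\lambda)\le\Lambda_{P_{I'}}(\lambda)$ for all $\lambda\ge1$. Suppose that $n\in I\setminus I'$, and take $\lambda=\exp(2\cdot16^n)$. The dilation $s=\lambda^{-1/2}$ gives

$$\ln\big(\Lambda_{P_I}(\lambda)/\lambda^p\big)\ge2\varepsilon4^n\tanh1.$$

Since $\tanh$ is 1-Lipschitz and bounded by $1$,

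$$\ln\big(\Lambda_{P_{I'}}(\lambda)/\lambda^p\big)\le2\varepsilon\sum_{k\ne n}4^k\min\{1,16^{n-k}\}\le2\varepsilon4^n\cdot\tfrac23.$$

As $\tanh1>2/3$, we conclude that $P_I\not\preceq P_{I'}$.

2) Let $b(u)=\frac12(1-|u|)_+$ and $\eta=1/(10m+5)$. For $t>0$ put

$$G(t)=\sqrt t\,\big(1+b(\ln t)\big),\qquad F(t)=\sqrt t\,\big(1+\eta\min\{(\ln t)_+,1\}\big).$$

Both elasticities lie in $[0,1]$, so these are sparseness measures. For a function $H$, write $\widehat H(u)=e^{-u/2}H(e^u)-1$. For every $c>0$,

$$u\,\widehat{F_c}(u)\ge0,\qquad|\widehat{F_c}(u)|\le\eta\min\{|u|,1\}. \tag{19}$$

The same transform sends the dilation $G_{e^{-v}}$ to

$$h_v(u)=\frac{b(u-v)-b(v)}{1+b(v)}.$$

Fix $m$ points $t_j=e^{u_j}$, and let $v_j=\max\{u_j,1\}$. The function $h_{1/2}$ equals $-1/5$ for $u\le-1/2$, equals $2u/5$ for $|u|\le1/2$, and is never below $-1/5$. Each $h_{v_j}$ is non-negative and vanishes for $u\le0$, and $h_{v_j}(u_j)\ge1/4$ if $u_j>1/2$. Define $H\in\mathcal C(G)$ by

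$$\widehat H=\frac{h_{1/2}+2\sum_{j=1}^m h_{v_j}}{2m+1}.$$

Then $\widehat H(u_j)$ has the sign of $u_j$, and $|\widehat H(u_j)|\ge\eta\min\{|u_j|,1\}$. By (19), $F_c(t_j)$ lies between $\sqrt{t_j}$ and $H(t_j)$, and hence between $1$ and $H(t_j)$.

So (6) holds at these $m$ points with $a=1/F(c)$, $\rho=1$ and any $\kappa'=\kappa$. The first part of Section 4.1 uses (6) only at the points $|z_i|/c$. This proves the asserted inequality between null space constants.

On the other hand, (7) at $c=1$ requires $\widehat H(k)\ge\eta$ for every integer $k\ge1$. But

$$\sum_{k=1}^nh_v(k)\le\sum_{k\in\mathbb Z}b(k-v)=\tfrac12$$

for all $v$ and $n$. Hence $\sum_{k=1}^n\widehat H(k)\le1/2$ for every $H\in\mathcal C(G)$. Taking $n>1/(2\eta)$ shows that (7) cannot hold, so $F\not\preceq G$. □

## 5. NUMERICAL EXAMPLES

We illustrate the results with examples that can be evaluated exactly. Table 1 lists the two exponents for several sparseness measures, with $0<p<q\le1$ and $\sigma>0$.

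**Table 1.** Exponents and null space constants.

| $F(t)$ for $t>0$ | $p^-$ | $p^+$ | Null space constant |
|---|---|---|---|
| $t/(t+\sigma)^{1-p}$ | $1$ | $1$ | that of $\ell_1$ |
| $t\ln(1+1/t)$ | $1$ | $1$ | that of $\ell_1$ |
| $t^p+t^q$ or $\ln(1+t^q)$ | $q$ | $q$ | that of $\ell_q$ |
| $t^pe^{\varepsilon\sin\ln t}$, $0<\varepsilon\le\min\{p,1-p\}$ | $p$ | $p+\varepsilon$ | that of no power |
| $\min\{1+t,2\}$ | $0$ | $1/2$ | that of no power |

The first example is an incomparable pair. For $F(t)=\min\{1+t,2\}$ we have $\Lambda_F(\lambda)=2\lambda/(\lambda+1)$. If the null space is spanned by $(2,2,2,2,1,1,1,1,1)$ and $K=4$, the constants of $F$ and $\ell_{1/4}$ are $16/15$ and $\frac45\,2^{1/4}\approx0.95$, so only $\ell_{1/4}$ succeeds. If it is spanned by $(81,1,1)$ and $K=1$, they are $81/82$ and $3/2$, so only $F$ succeeds.

The second example is the penalty with $F(0)=0$ and $F(t)=1+1/(1+t)$ for $t>0$. For $0<s\le t$,

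$$0\le F(s)-F(t)=\frac{t-s}{(1+s)(1+t)}\le F(t)\Big(1-\frac st\Big).$$

By Theorem 3 it is never worse than $\ell_1$, although it charges less for larger nonzero entries.

The third example changes the sparsity level. For $F=\ell_{1/2}$, $p=\kappa=1$ and $\rho=1/2$, the right side of (9) is $\sup_{\lambda\ge1}\sqrt\lambda/(2+\lambda)=1/\sqrt8$. Hence

$$\gamma(\ell_1,\mathbf A,2K)\le1\ \Longrightarrow\ \gamma(\ell_{1/2},\mathbf A,K)\le1/\sqrt8.$$

Equality holds when $K=1$ and the null space is spanned by $(2,1,1,1,1)$.

## 6. CONCLUSION

For uniform noiseless recovery by global minimization, we have determined exactly when the guarantees of a sparseness measure carry over to another separable penalty, and with which constants. Two exponents give the exact position of each sparseness measure relative to the $\ell_p$ family. The smaller one decides whether the measure improves on $\ell_1$ at all, and an infinite slope at the origin is not enough for this. The gain on Gaussian matrices is proved only for $M/N$ close to one. Whether $p^-(F)<1$ gives a gain at every fixed aspect ratio remains open.

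## 7. REFERENCES

[1] L. Chen and Y. Gu, "Local and global optimality of LP minimization for sparse recovery," *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2015.

[2] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Transactions on Signal Processing*, vol. 62, no. 15, pp. 3754-3767, 2014.

[3] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Applied and Computational Harmonic Analysis*, vol. 22, no. 3, pp. 335-355, 2007.

[4] J. Liu, J. Jin, and Y. Gu, "Robustness of sparse recovery via $F$-minimization: A topological viewpoint," *IEEE Transactions on Information Theory*, vol. 61, no. 7, 2015; arXiv:1301.0093.

[5] L. Chen and Y. Gu, "On the null space constant for $\ell_p$ minimization," *IEEE Signal Processing Letters*, vol. 22, no. 10, 2015; arXiv:1503.00426.

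[6] S. Mukhopadhyay, "Sparse recovery analysis of generalized $J$-minimization with results for sparsity promoting functions with monotonic elasticity," arXiv:2010.09755, 2020.

[7] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348, 2017.

[8] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[9] J. Lindenstrauss and L. Tzafriri, "On Orlicz sequence spaces III," *Israel Journal of Mathematics*, vol. 14, pp. 368-389, 1973.

[10] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[11] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," *Information Processing Letters*, vol. 85, no. 3, pp. 117-122, 2003.

[12] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, pp. 171-176, 1958.

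[13] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," *ACM Symposium on Theory of Computing*, pp. 85-94, 2007.

[14] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$)," *IEEE Transactions on Information Theory*, vol. 57, no. 11, 2011; arXiv:1011.5936.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
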